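# Differential Dynamic Programming for Finding Global Optima of Randomly Perturbed Multistage Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ohno's differential dynamic programming algorithm converges quadratically to a solution of an $N$-stage nonlinear program if it starts near the solution and every stage is nondegenerate. This paper proposes a variant which needs no initial guess and certifies global optimality. The program is assumed feasible and bounded, with $C^3$ stage functions and stage dimensions at most $d$. Its states, derivatives and amplification of state errors are bounded by $\Gamma$. Neither convexity nor a constraint qualification is assumed. Let the linear cost coefficients and the right-hand sides be perturbed independently and uniformly on intervals of length $\omega$. Then the algorithm converges Q-quadratically to the unique global optimum of the perturbed program with probability one. With probability at least $1-\delta$, accuracy $\varepsilon$ takes at most $(N\Gamma/\omega\delta)^{a}+O(d^3N\log\log(1/\varepsilon))$ real operations, where $a$ depends only on $d$. Without perturbation, quadratic convergence holds whenever the global optimum is unique and nondegenerate.

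## 1. Introduction

A nonlinear program whose variables fall into many small groups, linked by a few state variables, can be attacked in two ways. Dynamic programming on a lattice approximates the global optimum, but its work grows as a power of the reciprocal accuracy. Differential dynamic programming (D.D.P.), due to Jacobson and Mayne [5], converges rapidly, but only locally.

Ohno [11, Theorem 2 and Corollary 1] proved that an optimal solution is a point of attraction of his D.D.P. algorithm, with R-quadratic convergence when Newton's method is used. He assumed linear independence, strict complementarity and a second-order condition at every stage, and did not estimate the domain of attraction. He suggested starting from a coarse lattice solution, expected this to be slow, and asked for a global stabilization.

Quadratic convergence has since been proved for other forms of D.D.P. by Murray and Yakowitz [9], Pavlov, Shames and Manzie [13], and Xu, Gould and Shames [20]. These results are local. Xu and Shames [21] have proved global convergence of a filter D.D.P. in the usual sense, which concerns stationarity rather than global optimality. Roulet et al. [15] reach global optima of unconstrained problems under conditions which exclude other stationary points. For nonconvex polynomial problems of bounded treewidth, Bienstock and Muñoz [2] give approximations of size polynomial in $1/\varepsilon$.

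The difficulty in Ohno's suggestion is to know how fine the lattice must be. The problem class contains the subset sum problem (cf. [16]), so a polynomial answer cannot be expected for every instance. This paper therefore uses the smoothed analysis of Spielman and Teng [17]. Beier and Vöcking [1] and Röglin and Vöcking [14] solve randomly perturbed linear discrete problems by refining a rounded problem until optimality can be certified, and the same plan is followed here.

For continuous problems, isolating the optimum is not enough, because its Kuhn-Tucker system must also be well conditioned. Spingarn and Rockafellar [18] proved nondegeneracy for almost all perturbations; see also [7] for semialgebraic problems. Their result is qualitative, and its use of Sard's theorem requires an order of smoothness which grows with the number of variables.

The main purpose of this paper is to prove a polynomial bound on this conditioning, for $C^3$ data and bounded stage dimensions, and to derive from it a global version of Ohno's quadratic convergence theorem. For the perturbed problem, both the initial guess and the three nondegeneracy assumptions are removed.

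Section 2 states the assumptions and describes the lattice computation. Section 3 treats the Kuhn-Tucker equations, and Section 4 gives the algorithm. The main theorem is stated in Section 5. Examples are given in Section 6 and the convergence proofs in Section 7.

## 2. Dynamic Programming on a Lattice

Let $x=(x_1,\dots,x_N)$, where $x_n\in D_n=[-1,1]^{k_n}$, and put $D=\prod D_n$. Consider

$$\text{(P)}\qquad \text{minimize } F(x)=f(x)+c^Tx\quad\text{subject to } g(x)\le b_0,\quad h_n(x_n)\le b_n\ \ (n=1,\dots,N),\quad x\in D .$$

Here $g$ has $m$ components, called the *coupling constraints*, and $h_n$ has $m_n$ components. Put
$$G=(g,h_1,\dots,h_N),\qquad b=(b_0,\dots,b_N),\qquad \nu=\sum k_n,\qquad M=m+\sum m_n .$$
The data $(c,b)$ lie in the cube $\Omega=[0,\omega]^{\nu+M}$, where $0<\omega\le1$. The unperturbed problem has $(c,b)=0$.

Subscripts denote blocks and superscripts $i,j$ denote components. Gradients are row vectors, $u^+=\max(u,0)$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

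The following conditions are assumed throughout.

**(C₁)** The numbers $m,k_n,m_n$ are at most $d$. Moreover $f(x)=y_1$ and $g(x)=s_N$, where
$$s_n=\sigma_n(s_{n-1},x_n)\in R^m,\qquad y_n=\xi_n(x_n,y_{n+1})\in R,\qquad s_0=0,\quad y_{N+1}=0. \tag{2.1}$$

**(C₂)** A number $\Gamma\ge2$ and boxes $S_n\subset[-\Gamma,\Gamma]^m$, $Y_n\subset[-\Gamma,\Gamma]$ $(n=1,\dots,N)$ are given. For every $x\in D$, these boxes contain the unit balls about $s_n$ and $y_n$. Put $S_0=\{0\}$ and $Y_{N+1}=\{0\}$. On the corresponding products of boxes, $\sigma_n,\xi_n,h_n$ are $C^3$, and their partial derivatives of orders one to three are bounded by $\Gamma$. Finally, $\|\nabla_s\sigma_n\|\le\rho_n$ and $|\partial\xi_n/\partial y|\le\rho_n$ there, and every product of consecutive $\rho_n$ is at most $\Gamma$.

**(C₃)** Some $x\in D$ satisfies $G(x)\le0$. If $x_n\in D_n$ and all components of $h_n(x_n)$ are at most $\omega$, then $\|x_n\|_\infty\le1/2$.

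The recursions (2.1) are those of [11], but $\xi_n$ need not be monotone in $y$. Condition (C₃) says that the problem is feasible and that the boxes $D_n$ enclose its feasible region with a margin.

An *operation* means a real arithmetic operation, a comparison, a rounding, or an evaluation of a stage function with its first two derivatives.

**Lemma 1.** There is an integer $B\ge\max(100,dN\Gamma)$, given by a polynomial in $N$ and $\lceil\Gamma\rceil$ which depends only on $d$, that bounds $\nu$, $M$, the diameter of $D$, $|F|$, and the norms of the first three derivatives of $F$ and $G$ on $D$.

*Proof:* Differentiating (2.1) $q\le3$ times in a unit direction gives
$$s_n^{(q)}=\nabla_s\sigma_n\,s_{n-1}^{(q)}+r_{n,q}.$$
Here $r_{n,q}$ is a fixed polynomial in the direction, the derivatives of $\sigma_n$, and the derivatives of $s_{n-1}$ of order less than $q$. By (C₂), $\|s_n^{(q)}\|\le N\Gamma\max_l\|r_{l,q}\|$. Induction on $q$ and polarization give the bounds for $g$. The same argument, run backward, applies to $f$. The remaining bounds are immediate. ∎

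For $t\ge B$ define the penalty function
$$\Phi_t(x)=F(x)+t\,\|(G(x)-b)^+\|_1 .$$
Its Lipschitz constant on $D$ is at most $t^3$.

Let $t$ be an integer, put $\eta=t^{-34}$, and let $[\,\cdot\,]$ denote rounding to the lattice of mesh $\eta$. Construct a network with layers $0,\dots,N$, whose nodes in layer $n$ are the lattice points of $S_n\times Y_{n+1}$. For every lattice point $(s,x_n,y)$ of $S_{n-1}\times D_n\times Y_{n+1}$, draw an arc
$$(s,[\xi_n(x_n,y)])\ \longrightarrow\ ([\sigma_n(s,x_n)],y)$$
from layer $n-1$ to layer $n$, provided that both ends are nodes. This arc has label $x_n$ and length $c_n^Tx_n+t\|(h_n(x_n)-b_n)^+\|_1$. A path is also charged $y$ at its first node $(0,y)$ and $t\|(s-b_0)^+\|_1$ at its last node $(s,0)$.

Let $\hat x$ be the sequence of labels of a shortest path. Let $r$ be the largest value of $\|x-\hat x\|_\infty$ over paths $x$ whose length is within $3t^{-30}$ of the minimum.

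**Theorem 1.** For fixed $d$, $\hat x$ and $r$ can be computed in $O(Nt^{36(2d+1)})$ operations, and they have the following properties.

(i) Every minimizer $x'$ of $\Phi_t$ on $D$ satisfies $\|x'-\hat x\|\le\sqrt\nu\,r+t^{-30}$.

(ii) If $x^*\in D$ and $\Phi_t(x)\ge\Phi_t(x^*)+\|x-x^*\|^2/t$ on $D$, then $\|\hat x-x^*\|\le t^{-14}$ and $r\le2t^{-14}$.

*Proof:* Each layer has at most $t^{36(2d+1)}$ arcs. One backward and one forward pass of dynamic programming give the length of the shortest path through every arc, and hence $\hat x$ and $r$.

By (C₂) and induction, rounding at every step of (2.1) changes each state by at most $dN\Gamma\eta\le t\eta<1$. The rounded states therefore remain in their boxes, and paths correspond one-to-one to lattice points $x\in D$.

Put $e=t^4\eta=t^{-30}$. The length $\hat\Phi(x)$ of a path differs from $\Phi_t(x)$ by at most $e$. If $x'$ minimizes $\Phi_t$, then $\|[x']-x'\|\le t\eta$, and so
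$$\hat\Phi(\hat x)\le\hat\Phi([x'])\le\Phi_t(x')+2e\le\hat\Phi(\hat x)+3e .$$
This proves (i). It also shows that every path counted in $r$ has $\Phi_t(x)\le\min\Phi_t+6e$. In case (ii), such a path satisfies $\|x-x^*\|^2\le6te\le t^{-28}$. ∎

## 3. Kuhn-Tucker Equations

Let $L(x,\lambda)=F(x)+\lambda^T(G(x)-b)$. For a set $A$ of constraint indices put $X=(x,\lambda_A)$, the other multipliers being zero, and define
$$T_A(X)=\begin{pmatrix}\nabla_xL^T\\ G_A(x)-b_A\end{pmatrix},\qquad J_A(X)=\nabla T_A(X)=\begin{pmatrix}\nabla_x^2L&\nabla G_A^T\\ \nabla G_A&0\end{pmatrix}.$$
Let $t\ge B$. In the region $x\in D$, $\|\lambda\|_\infty\le2t$, one has $(3+\|\lambda\|)B\le t^3$, and therefore
$$\|J_A(X)\|\le t^3,\qquad\|J_A(X)-J_A(X')\|\le t^3\|X-X'\|. \tag{3.1}$$

Two standard facts will be used. First, at an interior minimizer $x$ of $\Phi_t$, the directional derivative is a nonnegative convex function of the direction. Hence there is $\lambda\in[0,t]^M$ with
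$$\nabla_xL(x,\lambda)=0,\qquad \lambda^i=0\ \text{ if }G^i(x)<b^i,\qquad\lambda^i=t\ \text{ if }G^i(x)>b^i. \tag{3.2}$$

Second, suppose that $\|\nabla_x^2L\|\le w$, that $\|v^T\nabla G_A\|\ge\alpha\|v\|$ for all $v$, and that $z^T\nabla_x^2Lz\ge\gamma\|z\|^2$ on the kernel of $\nabla G_A$, where $\alpha,\gamma>0$. Let $J_A(z,v)=(p,q)$, and write $z=z'+z''$ with $z'$ in that kernel and $z''$ orthogonal to it. Then
$$\alpha\|z''\|\le\|q\|,\qquad\gamma\|z'\|\le\|p\|+w\|z''\|,\qquad\alpha\|v\|\le\|p\|+w\|z\|. \tag{3.3}$$
Thus $J_A$ is nonsingular, and $\|J_A^{-1}\|$ is bounded by a fixed polynomial in $w,1/\alpha,1/\gamma$.

The next lemma is the stagewise Newton form of D.D.P. [4, 12], with band elimination as in [19].

**Lemma 2.** If $J_A(X)$ is nonsingular, the Newton step $-J_A(X)^{-1}T_A(X)$ can be computed in $O(d^3N)$ operations.

*Proof:* Compute the states by (2.1), and the adjoint variables by
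$$p_N=\lambda_0,\quad p_{n-1}=\nabla_s\sigma_n^Tp_n,\qquad q_1=1,\quad q_{n+1}=q_n\,\partial\xi_n/\partial y .$$
Regard $L_n=q_n\xi_n+p_n^T\sigma_n+\lambda_n^Th_n+c_n^Tx_n$ as a function of $z_n=(s_{n-1},x_n,y_{n+1})$. By the chain rule, the linear and quadratic terms in the expansion of $L(x+\Delta x,\lambda)$ are
$$\sum_n\Big(\nabla_xL_n\,\Delta x_n+\tfrac12\Delta z_n^T\nabla^2L_n\,\Delta z_n\Big),$$
where $\Delta s,\Delta y$ obey the linearization of (2.1).

Form the Lagrange equations of this quadratic function under the linearized recursions and the linearized equations $G_A=b_A$. The recursions are unit triangular in the states. Eliminating the states and their multipliers gives exactly the Newton equation, so the enlarged system is nonsingular.

Ordered by stages, this system is block tridiagonal with blocks of size $O(d)$. Elimination with row interchanges from stage $N$ to stage 1, followed by substitution from stage 1 to stage $N$, solves it in $O(d^3N)$ operations. ∎

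Problem (P) will be called **$t$-regular** if it has a feasible point $x^*$, with active set $A$, and a multiplier $\lambda^*$ such that $T_A(X^*)=0$ and
$$\Phi_t(x)\ge F(x^*)+\|x-x^*\|^2/t\qquad(x\in D), \tag{3.4}$$
$$1/t\le\lambda^{*i}\le t\quad(i\in A),\qquad b^i-G^i(x^*)\ge1/t\quad(i\notin A), \tag{3.5}$$
$$\|J_A(X^*)^{-1}\|\le t. \tag{3.6}$$
This property persists when $t$ is increased.

An optimal solution is *nondegenerate* if its active gradients are linearly independent, their multipliers are positive, and $\nabla_x^2L$ is positive definite on the kernel of $\nabla G_A$.

**Lemma 3.** If (P) has a unique optimal solution and this solution is nondegenerate, then (P) is $t$-regular for some $t$.

*Proof:* By (3.3), only (3.4) needs proof. Choose $\kappa>0$ below all active multipliers. For large $\alpha$, the function $L(x,\lambda^*)+\alpha\|G_A(x)-b_A\|^2$ has zero gradient and a positive definite Hessian at $x^*$. For $t\ge\|\lambda^*\|_\infty+\kappa$ and $x$ near $x^*$,
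$$\Phi_t\ge L(\cdot,\lambda^*)+\kappa\|G_A-b_A\|_1\ge L(\cdot,\lambda^*)+\alpha\|G_A-b_A\|^2 .$$
This gives quadratic growth on an open neighbourhood $U$ independent of $t$.

On the compact set $D\setminus U$, the continuous functions $\Phi_t-F(x^*)$ increase with $t$ and are eventually positive at each point. One of them therefore has a positive minimum there, and (3.4) follows for large $t$. ∎

## 4. Global Differential Dynamic Programming

The algorithm refines the lattice until a test is passed, and then performs Newton sweeps only.

**Global D.D.P. algorithm:** Set $t=B$.

*Step 1:* Compute $\hat x$ and $r$ as in Section 2.

*Step 2:* Put $A=\{i:\ G^i(\hat x)>b^i-1/t\}$. Let $\hat\lambda$ minimize $\|\nabla_xL(\hat x,\lambda)\|$ among vectors supported on $A$, and put $X^0=(\hat x,\hat\lambda_A)$.

*Step 3:* Test whether $J_A(X^0)$ is nonsingular and
$$\begin{gathered}r\le t^{-11},\qquad\|\hat x\|_\infty\le3/4,\qquad\|\nabla_xL(\hat x,\hat\lambda)\|\le t^{-11},\\ 1/t\le\hat\lambda^i\le t-1\quad(i\in A),\qquad\|J_A(X^0)^{-1}\|\le t.\end{gathered} \tag{4.1}$$
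If not, double $t$ and return to Step 1.

*Step 4:* For $k=0,1,\dots$, compute $X^{k+1}=X^k-J_A(X^k)^{-1}T_A(X^k)$ by the sweeps of Lemma 2.

The last inequality in (4.1) says that $t^2J_A^TJ_A-I$ is positive semidefinite, which can be tested by elimination. Steps 2 and 3 thus take $O(d^3N^3)$ operations.

**Theorem 2.** Suppose that (C₁)–(C₃) hold, and let $(c,b)\in\Omega$ be arbitrary.

(i) If the test is passed, then (P) has a unique global optimal solution $x^*$. With its multiplier, it satisfies
$$\|X^{k+1}-X^*\|\le t^4\|X^k-X^*\|^2,\qquad\|X^k-X^*\|\le2^{-2^k}\qquad(k\ge0).$$

(ii) The test is passed at $t$ if (P) is $(t/2)$-regular.

The proof is given in Section 7. Together with Lemma 3, the theorem gives a deterministic result.

**Corollary 1.** Under (C₁)–(C₃), if (P) has a unique optimal solution and this solution is nondegenerate, the algorithm converges to it Q-quadratically in the primal and dual variables.

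**Remark 1.** The independence condition in [11] requires the active coupling constraints to have independent gradients with respect to $x_N$ alone. Perturbation cannot enforce this. For example, minimize $-x_1+\sum_{n\ge2}x_n^2$ with $|x_n|\le1/4$ and the coupling constraint $x_1\le0$, where $N\ge2$ and $\omega<1/4$. For all data in $\Omega$, that constraint is active and does not involve $x_N$. This is why Lemma 2 allows row interchanges between stages instead of using Ohno's feedback recursion.

## 5. Randomly Perturbed Problems

Corollary 1 still assumes nondegeneracy and does not bound the work before Step 4. Both limitations disappear for random data.

**Theorem 3.** Suppose that (C₁)–(C₃) hold and that $(c,b)$ is uniformly distributed on $\Omega$. There is a number $a_0$, depending only on $d$, such that for every $\delta\in(0,1)$, Problem (P) is $(N\Gamma/\omega\delta)^{a_0}$-regular with probability at least $1-\delta$.

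The proof is given in Section 7. The main theorem follows from it.

**Theorem 4.** Under the assumptions of Theorem 3, with probability one, (P) has a unique global optimal solution and the algorithm converges to it Q-quadratically in the primal and dual variables.

Moreover, there is a number $a$, depending only on $d$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the algorithm attains $\|X^k-X^*\|\le\varepsilon$ within
$$\left(\frac{N\Gamma}{\omega\delta}\right)^{a}+O\!\left(d^3N\log\log\frac1\varepsilon\right)$$
operations, simultaneously for all $\varepsilon\in(0,1/4]$.

*Proof:* If (P) is $t_0$-regular, Theorem 2(ii) shows that Step 4 is reached with $t\le\max(B,4t_0)$. By Theorem 1, the preceding work is polynomial in this bound, with degree depending only on $d$. Theorem 3 and Lemma 1 give the first term. Theorem 2(i) and Lemma 2 give the second. The algorithm does not use $\delta$, so letting $\delta\to0$ proves the assertion with probability one. ∎

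**Remark 2.** The probability $\delta$ concerns only the running time. By Theorem 2(i), the algorithm never enters Step 4 and then converges to a nonglobal optimum, whatever the data.

## 6. Examples

**Example 1.** A separable program has $\xi_n=f_n(x_n)+y$ and $\sigma_n=s+g_n(x_n)$. Suppose that $f_n,g_n,h_n$ and their partial derivatives up to order three are bounded by $C$. Then (C₂) holds with $\rho_n=1$ and $\Gamma=NC+2$. Under (C₃) and for fixed $d$, the first term in Theorem 4 is polynomial in $N,C,1/\omega,1/\delta$. This holds even when the $f_n$ are concave and there are exponentially many local minima.

**Example 2.** Reliability problems such as [11, Example 3] have objectives $-\prod f_n(x_n)$. If $0\le f_n\le1$ on $D_n$, the constraints are separable, and the bounds of Example 1 hold, then again $\rho_n=1$ and the same conclusion follows.

**Example 3.** The exponent in Theorem 4 must grow with $d$ for any algorithm which learns $f$ by evaluations. This follows from the standard argument of [10].

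Take $N=1$, $k_1=d$, $g=-1$, $h_1=\|x\|^2-1/16$, and let $\omega$ be small. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put
$$f_z(x)=-2d\omega\,\chi\big((x-z)/\omega^{1/3}\big).$$
Then $\Gamma$ can be taken independent of $\omega$. There are $Z\ge\mathrm{const}(d)\,\omega^{-d/3}$ centres $z$ with $\|z\|\le1/8$ and mutual distances at least $5\omega^{1/3}$. For all data in $\Omega$, the optimal solutions lie in the support of $f_z$.

For fixed data, compare a run with $q$ evaluations with the run on $f=0$. It can attain accuracy $\omega^{1/3}$ for at most $q+1$ of the centres. Averaging over the data shows that success with probability $1/2$ for every centre requires $q\ge Z/2-1$.

## 7. Convergence Proofs

### Proof of Theorem 2

(i) Let $x'$ be any minimizer of $\Phi_t$ on $D$. By Theorem 1(i) and (4.1), $\|x'-\hat x\|\le t^{-10}$. Thus $x'$ is interior to $D$, and $G^i(x')<b^i$ for $i\notin A$.

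Take $\lambda'$ as in (3.2); it is supported on $A$. By (3.1), $\|\nabla_xL(\hat x,\lambda')\|\le t^{-7}$. Hence
$$\|J_A(X^0)(0,\lambda'_A-\hat\lambda_A)\|=\|\nabla_xL(\hat x,\lambda')-\nabla_xL(\hat x,\hat\lambda)\|\le2t^{-7}.$$
It follows that $\|\lambda'-\hat\lambda\|\le2t^{-6}$ and that $X'=(x',\lambda'_A)$ satisfies $\|X'-X^0\|\le t^{-5}$.

In particular $0<\lambda'^i<t$ for $i\in A$, and (3.2) forces $G_A(x')=b_A$. Therefore $T_A(X')=0$ and $x'$ is feasible. Since $\Phi_t=F$ on the feasible region, the minimizers of $\Phi_t$ are exactly the optimal solutions of (P).

On the ball of radius $t^{-5}$ about $X'$, (3.1) gives $\|J_A(X)-J_A(X^0)\|\le2t^{-2}$, so $\|J_A(X)^{-1}\|\le2t$. Taylor's formula now yields $\|X^{k+1}-X'\|\le t^4\|X^k-X'\|^2$. By induction the iterates remain in the ball, and
$$\|X^k-X'\|\le t^{-4}t^{-2^k}.$$
Every optimal solution is thus the limit of the same sequence, which proves uniqueness.

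(ii) Theorem 1(ii) gives $\|\hat x-x^*\|\le t^{-14}$ and $r\le2t^{-14}$. By (C₃), $\|\hat x\|_\infty\le3/4$. By (3.5) with $t/2$ in place of $t$, the set $A$ of Step 2 is the active set at $x^*$. Also
$$\|\nabla_xL(\hat x,\hat\lambda)\|\le\|\nabla_xL(\hat x,\lambda^*)\|\le t^{-11}.$$
By (3.1) and (3.6), $\|J_A^{-1}\|\le t$ within distance $t^{-5}$ of $X^*$. Applying this at $(\hat x,\lambda_A^*)$ gives $\|\hat\lambda-\lambda^*\|\le2t^{-10}$. The remaining inequalities of (4.1) follow. ∎

### Proof of Theorem 3

Call a positive number *moderate* if both it and its reciprocal are at most $(N\Gamma/\omega\delta)^{a}$ for some $a$ depending only on $d$. The following numbers are moderate:
$$K=\frac{20B^2}{\omega\delta},\quad\gamma=\frac{\omega\delta}{12B},\quad\kappa=\frac{\gamma\delta}{2B^3},\quad R=\frac{2K}{\gamma},\quad\theta=\frac1{BR},\quad\ell_0=\frac1{16B^4R^3}.$$
Write $\Phi^{c,b}$ for $\Phi_K$ with data $(c,b)$, and $u(x)=b-G(x)$ for the slacks. The events below are Borel sets, since their quantifiers can be taken over compact or countable sets.

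The first lemma is a quantitative form of Clarke's observation [3] that monotonicity of the optimal value makes almost every right-hand side calm.

**Lemma 4.** For each $c$, with probability at least $1-\delta$ over $b$, every minimizer of $\Phi^{c,b}$ on $D$ is feasible.

*Proof:* For $b\ge0$ put $V(b)=\min\{F(x):x\in D,\ G(x)\le b\}$. This function is nonincreasing, and $|V|\le B$. Let $\mathbf 1=(1,\dots,1)$, and call $b$ exceptional if
$$V(b)-V(b+\tau\mathbf 1)>K\tau/2\quad\text{for some }\tau>0 .$$

On a ray with direction $\mathbf 1$, every exceptional parameter is the left end of an interval on which $V$ drops by more than $K/2$ times the length. Disjoint intervals of this kind have total length at most $4B/K$. By the Vitali covering lemma, the exceptional parameters have measure at most $20B/K$.

The cube $[0,\omega]^M$ is swept, with unit Jacobian, by such rays from its $M$ lower faces. The exceptional probability is therefore at most $20MB/(K\omega)\le\delta$.

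If $b$ is not exceptional and $x$ has largest violation $\tau>0$, then $\Phi^{c,b}(x)\ge V(b)-K\tau/2+K\tau>V(b)$. Such an $x$ is not a minimizer. ∎

The next proof adapts the contact-set argument of Jensen's lemma [6]. The additional slack term will give strict complementarity before linear independence is known.

**Lemma 5.** For each $b$, with probability at least $1-\delta$ over $c$, there is $x\in D$ such that
$$\Phi^{c,b}(x')\ge\Phi^{c,b}(x)+\frac\gamma2\|x'-x\|^2+\kappa\sum_{i:\,u^i(x)\le0}u^i(x')^+\qquad(x'\in D). \tag{7.1}$$

*Proof:* Let $C$ be the set of $c\in[0,\omega]^\nu$ with this property. For $c\in C$ the point $x=x(c)$ is unique. Put $I(c)=\{i:u^i(x(c))>0\}$ and
$$\Psi(c)=c+2\gamma x(c)-\kappa\sum_{i\in I(c)}\nabla G^i(x(c))^T .$$

First, $\Psi(C)$ contains $[3\gamma,\omega-3\gamma]^\nu$. Given $p$ in this cube, let $x$ minimize
$$\Phi^{p,b}(x)-\gamma\|x\|^2-\kappa\sum_iu^i(x)^+$$
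on $D$. Put $I=\{i:u^i(x)>0\}$ and
$$c=p-2\gamma x+\kappa\sum_{i\in I}\nabla G^i(x)^T .$$
Since $\kappa B^2\le\gamma$, we have $\|c-p\|_\infty\le3\gamma$. For $\Delta=x'-x$ and $i\in I$,
$$\|x'\|^2-\|x\|^2=2x^T\Delta+\|\Delta\|^2,\qquad u^i(x')^+-u^i(x)\ge-\nabla G^i(x)\Delta-\tfrac B2\|\Delta\|^2 .$$
Inserting these in the minimality of $x$ gives (7.1), because $\gamma-\kappa B^2/2\ge\gamma/2$. Thus $c\in C$ and $\Psi(c)=p$.

Next take two points of $C$ with difference $\Delta c$, and let $\Delta x$ be the difference of their minimizers. Adding their inequalities (7.1) gives $-\Delta c^T\Delta x\ge\gamma\|\Delta x\|^2$. Consequently
$$\|\Delta x\|\le\|\Delta c\|/\gamma,\qquad\|\Delta c+2\gamma\Delta x\|\le\|\Delta c\|.$$
On each part of $C$ where $I(c)$ is constant, $\Psi$ therefore has Lipschitz constant at most $1+\kappa B^2/\gamma$. Summing volumes over these disjoint parts gives
$$(\omega-6\gamma)^\nu\le(1+\kappa B^2/\gamma)^\nu\operatorname{vol}C .$$
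Hence $\operatorname{vol}C/\omega^\nu\ge1-6\nu\gamma/\omega-\nu\kappa B^2/\gamma\ge1-\delta$. ∎

Let $E_0$ be the event that the conclusions of both lemmas hold. Its probability is at least $1-2\delta$. On $E_0$, the point $x$ in (7.1) is the unique optimal solution of (P), and it is interior to $D$ by (C₃).

Let $A$ be its active set. By (7.1), $x$ also minimizes $\Phi^{c,b}+\kappa\sum_{i\in A}(G^i-b^i)$. Applying (3.2) to this function gives a multiplier with
$$\nabla_xL(x,\lambda)=0,\qquad\kappa\le\lambda^i\le2K\quad(i\in A),\qquad\lambda^i=0\quad(i\notin A). \tag{7.2}$$
Fix one such multiplier for each point of $E_0$.

Two points $(c,b),(c,b')$ of $E_0$ form a *$j$-pair* if they differ only in the $j$-th right-hand side. Put $\beta=b'^j-b^j$, and mark quantities of the second problem by primes. The two penalty functions differ everywhere by at most $K|\beta|$. Adding their inequalities (7.1) gives
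$$\|x'-x\|^2\le R|\beta|. \tag{7.3}$$

The following lemma takes the place of Sard's theorem. As in Morse's work [8], the idea is that a function varies very little between nearby critical points. Here (7.3) makes three derivatives sufficient in every dimension.

**Lemma 6.** Consider a $j$-pair with $|\beta|\le\ell_0$. Let $v,v'\in[-1,1]^M$ be supported on constraints whose slacks are at most $\varepsilon$ at both solutions. Suppose that
$$v^j=v'^j=1,\qquad\|v-v'\|\le\theta,\qquad\|v^T\nabla G(x)\|\le\varepsilon,\qquad\|v'^T\nabla G(x')\|\le\varepsilon .$$
Then $|\beta|\le4B\varepsilon$.

*Proof:* Put $\varphi=\frac12(v+v')^TG$ and $\Delta=x'-x$. The assumption on the slacks gives $|\varphi(x')-\varphi(x)-\beta|\le B\varepsilon$. The trapezoidal rule gives
$$\big|\varphi(x')-\varphi(x)-\tfrac12(\nabla\varphi(x)+\nabla\varphi(x'))\Delta\big|\le B^2\|\Delta\|^3 .$$
Furthermore,
$$\nabla\varphi(x)+\nabla\varphi(x')=v^T\nabla G(x)+v'^T\nabla G(x')+\tfrac12(v'-v)^T(\nabla G(x)-\nabla G(x')),$$
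whose norm is at most $2\varepsilon+\theta B\|\Delta\|/2$. Using $\|\Delta\|\le B$ and (7.3), we obtain
$$|\beta|\le2B\varepsilon+\Big(\tfrac14\theta BR+B^2R^{3/2}\ell_0^{1/2}\Big)|\beta|=2B\varepsilon+\tfrac12|\beta| .\qquad∎$$

**Lemma 7.** Let $E$ be an event, $j$ an index and $0<\ell\le1$. Suppose that, whenever all data except $b^j$ are fixed, the values of $b^j$ in $E$ can be divided into at most $Z$ classes with the following property: two values in one class which are within $\ell$ of each other are within $\varepsilon$ of each other. Then $\Pr(E)\le2Z\varepsilon/(\ell\omega)$.

*Proof:* Cut $[0,\omega]$ into at most $2/\ell$ intervals of length at most $\ell$. Each class meets each interval in a set of diameter at most $\varepsilon$. Apply Fubini's theorem. ∎

Classifying all vectors $v\in[-1,1]^M$ would require exponentially many classes. The rest of the proof uses the stage structure to classify only vectors of dimension at most $d$.

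*(a) Independence within a stage.* Consider the part of $E_0$ on which, for some $n$, there is a vector $v$ supported on the constraints of $h_n$ with slack at most $\varepsilon_1$, such that
$$\|v\|_\infty=1,\qquad\|v^T\nabla G(x)\|\le\varepsilon_1 .$$
After a change of sign, $v^j=1$ for some $j$. Fix $j$, which also fixes $n$.

Classify the data by the support of $v$ and by the cell containing $v_n$ in a partition of $[-1,1]^{m_n}$ into cells of diameter at most $\theta$. At most $(6d/\theta)^d$ classes are needed. By Lemmas 6 and 7, summed over $j$, this part has probability at most
$$8B^2(6d/\theta)^d\,\varepsilon_1/(\ell_0\omega).$$
Choose a moderate $\varepsilon_1\le1$ which makes this at most $\delta$, and let $E_1$ be the rest of $E_0$.

Different stages involve different variables. Hence on $E_1$,
$$\|v^T\nabla G(x)\|\ge\varepsilon_1\|v\|_\infty \tag{7.4}$$
whenever the coupling block $v_0$ is zero and $v$ is supported on constraints with slack at most $\varepsilon_1$.

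*(b) The coupling multipliers determine the active set.* Put $\zeta_0=\varepsilon_1\kappa\theta/(4K^3B)$, and let $0<\zeta\le\zeta_0$. Consider a $j$-pair in $E_1$ with
$$|\beta|\le\zeta^2/R,\qquad\|\lambda_0-\lambda_0'\|\le\zeta. \tag{7.5}$$
By (7.3), $\|x-x'\|\le\zeta$. Every constraint in $A'$ thus has slack at most $2B\zeta\le\varepsilon_1$ in the first problem.

By (7.2) and (3.1),
$$\|(\lambda-\lambda')^T\nabla G(x)\|=\|\nabla_xL(x',\lambda')-\nabla_xL(x,\lambda')\|\le K^3\zeta .$$
Deleting the coupling block of $\lambda-\lambda'$ increases this norm by at most $B\zeta$. So (7.4) gives
$$\|\lambda-\lambda'\|_\infty\le2K^3\zeta/\varepsilon_1\le\kappa\theta/(2B)<\kappa. \tag{7.6}$$
In view of (7.2), $A=A'$.

*(c) Independence of all active gradients.* Let $\varepsilon_2\le\zeta_0$. Consider the part of $E_1$ on which some $v$ supported on $A$ satisfies $\|v\|_\infty=1$ and $\|v^T\nabla G(x)\|\le\varepsilon_2$. Again fix $j$ with $v^j=1$.

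Classify the data by cells of diameter at most $\zeta_0$ containing $\lambda_0\in[0,2K]^m$ and $v_0\in[-1,1]^m$. At most $(3dK/\zeta_0)^{2d}$ classes are needed. Put $\ell=\zeta_0^2/R$, which is at most $\ell_0$.

A $j$-pair in one class with $|\beta|\le\ell$ has $A=A'$ by (b). Also
$$\|(v-v')^T\nabla G(x)\|\le2\varepsilon_2+B^2\zeta_0 .$$
Deleting the coupling block and using (7.4) gives $\|v-v'\|_\infty\le2K^3\zeta_0/\varepsilon_1\le\theta/B$. Thus $\|v-v'\|\le\theta$, and Lemma 6 yields $|\beta|\le4B\varepsilon_2$.

Neither $\ell$ nor the number of classes depends on $\varepsilon_2$. By Lemma 7, summed over $j$, a moderate $\varepsilon_2$ makes the probability of this part at most $\delta$. On the rest $E_2$ of $E_1$,
$$\|v^T\nabla G_A(x)\|\ge(\varepsilon_2/B)\|v\|\qquad\text{for all }v. \tag{7.7}$$

*(d) The Kuhn-Tucker matrix.* On $E_2$, the set $G_A=b_A$ is near $x$ a smooth manifold of feasible points. Expanding (7.1) along curves in this manifold gives $z^T\nabla_x^2Lz\ge\gamma\|z\|^2$ on the kernel of $\nabla G_A(x)$. By (3.1), $\|\nabla_x^2L\|\le K^3$. Therefore (3.3) and (7.7) give a moderate $\Lambda$ such that $\|J_A(X)^{-1}\|\le\Lambda$ on $E_2$.

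*(e) Inactive constraints.* Choose a moderate $\zeta\le\zeta_0$ with
$$\Lambda K^3\big(\zeta+2BK^3\zeta/\varepsilon_1\big)\le1 .$$
Fix $j$, and consider the part of $E_2$ on which $0<u^j(x)\le\varepsilon_3$. Classify the data by a cell of diameter at most $\zeta$ containing $\lambda_0$. The number of classes is moderate.

For a $j$-pair in one class with $|\beta|\le\zeta^2/R$, part (b) gives $A=A'$ and $\|X-X'\|\le1/(\Lambda K^3)$. Since $j\notin A$, both $X$ and $X'$ are zeros of the same map $T_A$. Taylor's formula and (3.1) give
$$\|X-X'\|\le\tfrac12\Lambda K^3\|X-X'\|^2\le\tfrac12\|X-X'\|,$$
so $x=x'$. Then $b^j$ and $b'^j$ both lie in $(G^j(x),G^j(x)+\varepsilon_3]$, and $|\beta|\le\varepsilon_3$. By Lemma 7, summed over $j$, a moderate $\varepsilon_3$ makes the total probability of these parts at most $\delta$.

Outside an event of probability at most $5\delta$, conditions (3.4)–(3.6) now hold with the moderate number
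$$t=\max\{2K,\ 2/\gamma,\ 1/\kappa,\ \Lambda,\ 1/\varepsilon_3\}.$$
Replacing $\delta$ by $\delta/5$ completes the proof of Theorem 3. ∎

## 8. Conclusion

Under (C₁)–(C₃), with bounded stage dimensions and randomly perturbed data, a lattice of polynomial size places the starting point, with high probability, in the region of quadratic convergence to the global optimum. A finite test recognizes when this has happened. Each later iteration has work linear in $N$. No initial guess is needed, and linear independence, strict complementarity and the second-order condition are proved rather than assumed.

The work bound concerns the perturbed problem and counts operations on real numbers. Its exponent is large and has not been optimized, so no claim of practical efficiency is made. The analysis requires three derivatives and treats Newton sweeps only, whereas [11] also allows other stagewise iterations. It remains open how close the exponent can be brought to the linear growth in $d$ forced by Example 3.

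## References

[1] Beier, R. and Vöcking, B.: Typical Properties of Winners and Losers in Discrete Optimization, *SIAM J. Comput.* 35, 855–881 (2006).

[2] Bienstock, D. and Muñoz, G.: LP Formulations for Polynomial Optimization Problems, *SIAM J. Optim.* 28, 1121–1150 (2018).

[3] Clarke, F. H.: A New Approach to Lagrange Multipliers, *Math. Oper. Res.* 1, 165–174 (1976).

[4] Dunn, J. C. and Bertsekas, D. P.: Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems, *J. Optimization Theory Appl.* 63, 23–38 (1989).

[5] Jacobson, D. H. and Mayne, D. Q.: *Differential Dynamic Programming*, American Elsevier, New York, 1970.

[6] Jensen, R.: The Maximum Principle for Viscosity Solutions of Fully Nonlinear Second Order Partial Differential Equations, *Arch. Rational Mech. Anal.* 101, 1–27 (1988).

[7] Lee, G. M. and Pham, T. S.: Generic Properties for Semialgebraic Programs, *SIAM J. Optim.* 27, 2061–2084 (2017).

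[8] Morse, A. P.: The Behavior of a Function on Its Critical Set, *Ann. of Math.* 40, 62–70 (1939).

[9] Murray, D. M. and Yakowitz, S. J.: Differential Dynamic Programming and Newton's Method for Discrete Optimal Control Problems, *J. Optimization Theory Appl.* 43, 395–414 (1984).

[10] Nemirovsky, A. S. and Yudin, D. B.: *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.

[11] Ohno, K.: Differential Dynamic Programming for Solving Nonlinear Programming Problems, *J. Operations Research Soc. Japan* 21, No. 3 (1978).

[12] Pantoja, J. F. A. de O.: Differential Dynamic Programming and Newton's Method, *Int. J. Control* 47, 1539–1553 (1988).

[13] Pavlov, A., Shames, I. and Manzie, C.: Interior Point Differential Dynamic Programming, arXiv:2004.12710 (2020).

[14] Röglin, H. and Vöcking, B.: Smoothed Analysis of Integer Programming, *Math. Programming* 110, 21–56 (2007).

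[15] Roulet, V., Srinivasa, S., Fazel, M. and Harchaoui, Z.: On Global and Local Convergence of Iterative Linear Quadratic Optimization Algorithms for Discrete Time Nonlinear Control, arXiv:2204.02322 (2022).

[16] Sahni, S.: Computationally Related Problems, *SIAM J. Comput.* 3, 262–279 (1974).

[17] Spielman, D. A. and Teng, S.-H.: Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *J. ACM* 51, 385–463 (2004).

[18] Spingarn, J. E. and Rockafellar, R. T.: The Generic Nature of Optimality Conditions in Nonlinear Programming, *Math. Oper. Res.* 4, 425–430 (1979).

[19] Wright, S. J.: Interior Point Methods for Optimal Control of Discrete Time Systems, *J. Optimization Theory Appl.* 77, 161–187 (1993).

[20] Xu, M., Gould, S. and Shames, I.: Line-Search Filter Differential Dynamic Programming for Optimal Control with Nonlinear Equality Constraints, arXiv:2504.08278 (2025).

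[21] Xu, M. and Shames, I.: Global Convergence of a Line-Search Filter Differential Dynamic Programming Method, arXiv:2606.01487 (2026).
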